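# The Nuclear Norm of a Large Random Tensor, with Applications to Noisy Tensor Completion and Separability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conditional gradient methods for tensor completion assemble a tensor from approximate maximizers of the spectral norm. We show that, on random data, an average of such maximizers gives an asymptotically optimal nuclear decomposition. Let $\mathcal Z$ be an $n\times\cdots\times n$ tensor of fixed order $N\ge3$ whose entries are i.i.d. standard Gaussian, or i.i.d. symmetric with variance one and bounded by $n^{1/7}$. We prove that $\|\mathcal Z\|_*\|\mathcal Z\|_2/\|\mathcal Z\|_F^2\to1$ in probability as $n\to\infty$, which is false for square matrices. Hence $\|\mathcal Z\|_*\sim n^{N-1/2}/(\sqrt N E_N)$, where $E_N$ is the ground state energy of the spherical $N$-spin glass. This determines asymptotically the value and the fitted entries of nuclear norm completion when the noise is i.i.d. symmetric sub-Gaussian, the sampling rate is at least $n^{-1/4}$, and the signal has negligible nuclear norm compared with the sampled noise. The same method places the separability threshold of random induced states on $\mathbb C^d\otimes\mathbb C^d$ at $(1+o(1))d^3/(4E_4^2)\approx0.078\,d^3$, closing the $\log^2d$ gap of Aubrun, Szarek and Ye.**

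***Index Terms*—Conditional gradient method, random tensor, separability threshold, tensor completion, tensor nuclear/spectral norm.**

## I. Introduction

The tensor nuclear norm is the natural convex surrogate for the CP-rank, and minimizing it completes low-rank tensors from few entries [2]. Both this norm and its dual, the spectral norm, are NP-hard to compute [3], [4]. Yang, Feng and Suykens [1] regarded its proximity operator as out of reach. They proposed a conditional gradient method instead, in which each step adds an approximate maximizer of the spectral norm. Their experiments also showed little sensitivity to the radius of the nuclear norm constraint. To describe what this model does on noisy data, one must first know the nuclear norm of the noise.

For a standard Gaussian tensor $\mathcal G$ of order $N$ and side $n$, it was recently proved that $\|\mathcal G\|_2\sim E_N\sqrt{Nn}$ [5], [6]. For $\|\mathcal G\|_*$ we know only of order-of-magnitude estimates. Duality gives the lower bound $\|\mathcal G\|_F^2/\|\mathcal G\|_2$, and decomposing the matrix slices gives an upper bound. These differ by a factor of about $2.4$ for $N=3$, and the factor grows with $N$. For square matrices the duality bound is too small by the factor $16/(3\pi)$. A similar gap occurs in quantum information, where the separability threshold of random states was located between $cd^3$ and $Cd^3\log^2d$ [7], [8].

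Our contribution is to show that the duality bound is asymptotically exact in both problems. Theorem 1 proves this for cubical tensors of any fixed order $N\ge3$, under the assumptions on the entries given in the abstract. For the noise model of Section IV, Theorem 2 deduces the value and the fitted entries of the model of [1], and shows that the proximity operator asymptotically just rescales the noise. Theorem 3 adds a boundedness assumption on the signal and a vanishing quadratic penalty. The missing entries are then recovered for every radius from the nuclear norm of the signal up to the interpolation radius. Theorem 4 gives the separability threshold. These results concern the optimization problems, and we claim no polynomial-time algorithm.

The new step is to prove that a smoothed average of approximate maximizers is almost parallel to the data. It draws on Chatterjee's use of orthogonal expansions and sign symmetries in disorder chaos [9], [10], and its counting resembles the low-degree analysis of tensor PCA [11]. Isolating the linear part of a vector-valued function is the idea behind $K$-convexity [12], through which the logarithms of [7] arise. Our comparison of spectral norms follows [13], [14], and Proposition 3 adapts the method of [6].

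Section II collects the tools. Section III determines the nuclear norm, Section IV treats completion, and Section V treats separability. Section VI concludes.

## II. Preliminaries on Tensors

We work with real $n\times\cdots\times n$ tensors of fixed order $N\ge3$ and put $D=n^N$. Positions are denoted by $\omega$, and $\mathcal A_\Omega$ is $\mathcal A$ with the entries outside $\Omega$ set to zero. A slice is the set of positions having a given index in a given mode. Constants may depend on $N$, and "w.h.p." means with probability tending to one.

**Tensor norms.** The spectral norm $\|\mathcal A\|_2$ is the maximum of $\langle\mathcal A,\mathbf x_1\otimes\cdots\otimes\mathbf x_N\rangle$ over unit vectors. Its dual is the nuclear norm $\|\cdot\|_*$, whose unit ball is the convex hull of these rank-one tensors. Duality and the decomposition into $D/n$ fibers give
$$\|\mathcal A\|_F^2\le\|\mathcal A\|_*\|\mathcal A\|_2,\qquad \|\mathcal A\|_*\le\sqrt{D/n}\,\|\mathcal A\|_F.\tag{1}$$

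**Gaussian tensors.** Let $\mathcal G$ have i.i.d. standard Gaussian entries. The limit
$$E_N=\lim_{n\to\infty} n^{-1/2}\,\mathbb E\max_{\|\mathbf x\|=1}\langle\mathcal G,\mathbf x^{\otimes N}\rangle$$
exists and solves an explicit equation [15]. Numerically, $E_3\approx1.657$ and $E_4\approx1.794$. By [5, Theorem 1.1] and [6, Corollary 2.11],
$$w_n:=\mathbb E\|\mathcal G\|_2=(E_N+o(1))\sqrt{Nn}.\tag{2}$$

**Concentration.** A convex $1$-Lipschitz function of independent variables bounded by $\kappa$ deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/(C\kappa^2)}$. The same holds for standard Gaussian variables with $\kappa=1$ [16].

**Soft maximum.** Let $\nu$ be a finite measure on a bounded family of tensors $\mathcal Y$, let $\tau>0$, and set
$$F(\mathcal A)=\tau^{-1}\log\int e^{\tau\langle\mathcal A,\mathcal Y\rangle}\,d\nu .$$
The Gibbs measure is the probability measure proportional to $e^{\tau\langle\mathcal A,\mathcal Y\rangle}d\nu$. We denote its averages by $[\,\cdot\,]$, so that $\nabla F=[\mathcal Y]$. Derivatives of Gibbs averages are cumulants: for a bounded vector-valued function $\Phi$ of the sample,
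$$\nabla^k[\Phi]=\tau^k\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,[\Phi_0\otimes\mathcal Y_1\otimes\cdots\otimes\mathcal Y_k].\tag{3}$$
Here $\pi$ runs over the partitions of $\{0,\dots,k\}$. The subscripts label Gibbs samples that are equal within a block of $\pi$ and independent across blocks. The numbers $(|\pi|-1)!$ sum to at most $(k+1)^{k+1}$.

If $\nu$ is the counting measure on $e^H$ points and $M(\mathcal A)=\max_{\mathcal Y}\langle\mathcal A,\mathcal Y\rangle$, then
$$M\le F\le M+H/\tau,\qquad \langle\mathcal A,\nabla F(\mathcal A)\rangle\ge F(\mathcal A)-F(0)\ge M(\mathcal A)-H/\tau.\tag{4}$$

## III. The Nuclear Norm of a Random Tensor

Put $\varepsilon=n^{-1/200}$.

**Theorem 1:** Let $N\ge3$ be fixed, and let $\mathcal Z$ have i.i.d. entries of one of the following kinds.

1. They are symmetric, have variance one, and are bounded by $n^{1/7}$.
2. They equal $\xi/\sqrt p$ with probability $p\ge n^{-1/4}$ and zero otherwise, where $\xi$ has a fixed symmetric sub-Gaussian law of variance one.

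Then w.h.p.
$$\|\mathcal Z\|_2=(1+O(\varepsilon))\,w_n,\qquad \|\mathcal Z\|_*=(1+O(\varepsilon))\,\frac D{w_n},\qquad \|\mathcal Z\|_F^2=(1+O(\varepsilon))\,D.$$

Gaussian tensors are of the second kind with $p=1$. For instance, an $n\times n\times n$ Gaussian tensor has nuclear norm asymptotic to $n^{5/2}/(\sqrt3E_3)\approx0.348\,n^{5/2}$.

Throughout this section we use
$$\kappa=2n^{1/7},\qquad \tau=\varepsilon^{-1}\sqrt n\log n,\qquad \ell=\lceil n^{2/3}\rceil .$$
Comparing exponents shows that
$$\frac{n\log n}{\tau}+\frac{\kappa\tau^2}{\ell}+\kappa\sqrt{\ell\log n}=O(\varepsilon\sqrt n),\qquad \frac{\kappa\tau}{\ell}\to0.\tag{5}$$
Let $U$ be the set of points of $n^{-2}\mathbb Z^n$ in the unit ball, so that $\log|U|=O(n\log n)$. Rounding the coordinates of a unit vector toward zero moves it into $U$, by a distance at most $n^{-3/2}$. Rounding all factors of a maximizer therefore loses at most a fraction $Nn^{-3/2}$ of the spectral norm.

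### A. Comparison with Gaussian Tensors

**Lemma 1:** Let $\mathcal Z$ have independent centered entries of variance one, bounded by $\kappa$. Consider a family of rank-one tensors $\mathcal Y$ with factors in $U$, and a set $I$ of positions at which they all satisfy $|\mathcal Y_\omega|\le1/\ell$. Replacing the entries of $\mathcal Z$ in $I$ by independent standard Gaussians changes $\mathbb E\max_{\mathcal Y}\langle\mathcal Z,\mathcal Y\rangle$ by $O(\varepsilon\sqrt n)$.

*Proof:* By (4) and (5) we may replace the maximum by $F$. Interpolate the entries in $I$ as $\sqrt t\,\mathcal Z_\omega+\sqrt{1-t}\,\mathcal G_\omega$. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb EF=\frac12\sum_{\omega\in I}\mathbb E\big(t^{-1/2}\mathcal Z_\omega\,\partial_\omega F-\partial_\omega^2F\big).$$
Taylor expansion at zero shows that $|\mathbb E\,\mathcal Z_\omega\phi(\mathcal Z_\omega)-\mathbb E\phi'(\mathcal Z_\omega)|\le2\kappa\sup_{[-\kappa,\kappa]}|\phi''|$ for smooth $\phi$. We apply this to $\partial_\omega F$ as a function of $\mathcal Z_\omega$, using $|\partial_\omega^3F|\le8\tau^2[|\mathcal Y_\omega|^3]$. Varying $\mathcal Z_\omega$ in $[-\kappa,\kappa]$ changes each Gibbs probability by a factor at most $e^{4\kappa\tau/\ell}=O(1)$. Hence
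$$\Big|\frac d{dt}\mathbb EF\Big|\le C\kappa\tau^2\,\mathbb E\sum_{\omega\in I}[|\mathcal Y_\omega|^3]\le C\kappa\tau^2/\ell ,$$
and (5) completes the proof. ■

**Proposition 1:** Let $\mathcal Z$ have independent centered entries of variance at most one, bounded by $n^{1/7}$. Then $\|\mathcal Z\|_2\le(1+C\varepsilon)w_n$, both in expectation and w.h.p.

*Proof:* By concentration it suffices to bound the expectation. Adding independent scaled signs can only increase it, so we assume that the entries have variance one and are bounded by $\kappa$. We may also restrict to factors $\mathbf x_i\in U$.

Write $\mathbf x_i=\mathbf u_i+\mathbf v_i$, where $\mathbf u_i$ is the restriction of $\mathbf x_i$ to a set $S_i$ of $\ell$ coordinates of largest magnitude. Then $\|\mathbf v_i\|_\infty\le\ell^{-1/2}$. Group the rank-one tensors according to $(S_i,\mathbf u_i)_{i\le N}$. There are $e^{O(\ell\log n)}$ groups. By concentration, it suffices to bound the expected maximum in each group, at an additional cost $O(\kappa\sqrt{\ell\log n})$.

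Fix a group. Let $I$ consist of the positions whose $i$-th index lies outside $S_i$ for at least two modes $i$. By Lemma 1 we may take the entries in $I$ to be Gaussian. Now enlarge the group by allowing every $\mathbf v_i$ supported outside $S_i$ with $\|\mathbf u_i+\mathbf v_i\|\le1$. The objective is
$$\langle\mathcal Z,\mathbf u_1\otimes\cdots\otimes\mathbf u_N\rangle+\sum_i\langle\mathbf h_i,\mathbf v_i\rangle+R(\mathbf v_1,\dots,\mathbf v_N).$$
Here $R$ collects the positions in $I$, and $\mathbf h_i$ is the contraction of $\mathcal Z$ with all $\mathbf u_j$, $j\ne i$, restricted to the coordinates outside $S_i$.

The first term has mean zero. The process $R$ is independent of the $\mathbf h_i$, and its law is invariant under separate rotations of the $\mathbf v_i$. The expected maximum is therefore $\mathbb E\,\psi(\|\mathbf h_1\|,\dots,\|\mathbf h_N\|)$, for a function $\psi$ that is $1$-Lipschitz in each argument. Each $\|\mathbf h_i\|$ has standard deviation $O(\kappa)$, and its second moment is the same as for Gaussian entries. Making all remaining entries Gaussian thus changes the expected maximum by $O(\kappa)$. After this change it is at most $w_n$. All errors are covered by (5). ■

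### B. Averaging Approximate Maximizers

Let $\mathcal Z$ be of the first kind in Theorem 1, and let
$$V=\{\mathbf x\in U:\ \|\mathbf x\|_\infty\le n^{-1/2}\log n\}.$$
The following subroutine returns a random approximate solution of the linear subproblem of the conditional gradient method.

> **Subroutine 1** $\;\mathcal Y=\mathbf{SampleSpectral}(\mathcal Z)$
>
> 1) Form $\mathcal Z'$ by resampling each entry of $\mathcal Z$ from its law, independently with probability $\varepsilon$.
>
> 2) Draw $(\mathbf x_1,\dots,\mathbf x_N)\in V^N$ with probability proportional to $\exp(\tau\langle\mathcal Z',\mathbf x_1\otimes\cdots\otimes\mathbf x_N\rangle)$.
>
> 3) Return $\mathcal Y=\mathbf x_1\otimes\cdots\otimes\mathbf x_N$.

Let $F$ and $M$ refer to the counting measure on $V^N$. The mean output is
$$\mathcal M=\mathbb E(\mathcal Y\mid\mathcal Z)=\mathbb E(\nabla F(\mathcal Z')\mid\mathcal Z),$$
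and it satisfies $\|\mathcal M\|_*\le1$.

**Proposition 2:** There is a deterministic $\alpha\ge(1-C\varepsilon)w_n/D$ such that
$$\mathbb E\|\mathcal M-\alpha\mathcal Z\|_F^2\le C\sqrt n/D.\tag{6}$$

Since $\|\alpha\mathcal Z\|_F^2$ is at least of order $n/D$, the mean output is almost parallel to $\mathcal Z$.

*Proof:* A function of one symmetric random variable is the orthogonal sum of its mean, its odd part, and its centered even part. Apply this splitting in every variable to $f_\omega=\partial_\omega F$. We obtain an orthogonal expansion
$$f_\omega(\mathcal Z)=\sum_{A,B}f_\omega^{A,B}$$
over disjoint sets of positions. The term $f^{A,B}_\omega$ takes the odd part in the variables of $A$, the centered even part in those of $B$, and the mean in all others. Resampling multiplies each nonconstant part by $1-\varepsilon$, so
$$\mathcal M_\omega=\sum_{A,B}(1-\varepsilon)^{|A|+|B|}f_\omega^{A,B}.\tag{7}$$
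Write $k=|A|+1$ and $j=k+2|B|$.

*Size of one term.* All entries of $\mathcal Y$ are bounded by $\mu=D^{-1/2}\log^Nn$. By (3), every partial derivative of $F$ of order $j$ is bounded everywhere by $\tau^{-1}(j\tau\mu)^j$. For a smooth function $\phi$,
$$\frac{\phi(z)-\phi(-z)}2=\frac12\int_{-z}^z\phi'(t)\,dt,\qquad \frac{\phi(z)+\phi(-z)}2-\phi(0)=\frac12\int_{-|z|}^{|z|}(|z|-|t|)\,\phi''(t)\,dt .$$
Thus the odd part integrates $\phi'$ against a signed measure of total variation $|z|$. The centered even part integrates $\phi''$ against one of total variation at most $(z^2+1)/2$. At $z=\mathcal Z_\omega$, these two bounds have second moments $1$ and at most $\kappa^2$, respectively. Applying this in each variable gives
$$\mathbb E(f_\omega^{A,B})^2\le\kappa^{2|B|}\,\tau^{-2}(j\tau\mu)^{2j}.\tag{8}$$

*Number of nonzero terms.* Changing the sign of one slice preserves $F$. It therefore negates $f_\omega$ if $\omega$ lies in the slice, and fixes $f_\omega$ otherwise. It also multiplies $f_\omega^{A,B}$ by $-1$ once for each element of $A$ in the slice. By uniqueness of the expansion, $f_\omega^{A,B}=0$ unless every slice contains an even number of members of the list $(\omega,A)$, counted with multiplicity.

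In that case $k$ is even, and in each mode the $k$ indices can be matched into equal pairs. The number of such lists is at most
$$\big((k-1)!!\,n^{k/2}\big)^N\le k^{Nk/2}D^{k/2}.$$
There are at most $D^{|B|}$ choices of $B$, and $2|B|\le j-2$. By (8), the terms with given $k$ and $|B|$, summed over all $\omega$, have total second moment at most
$$(\kappa\tau)^{-2}\big(j^{2+N/2}\theta\big)^j,\qquad\text{where }\theta=\kappa\tau^2\mu^2\sqrt D .\tag{9}$$
Only even $j\ge2$ occur.

*Terms with $4\le j\le J$, where $J=\varepsilon^{-2}$.* For large $n$,
$$J^{2+N/2}\theta\le n^{1.18-0.495N},$$
which tends to zero because $N\ge3$. Each $j$ arises from at most $j$ pairs $(k,|B|)$. The numbers $j(j^{2+N/2}\theta)^j$ decrease geometrically for $j\le J$, since consecutive ratios are $O(J^{2+N/2}\theta)$. By (9), these terms contribute at most
$$C(\kappa\tau)^{-2}\theta^4=C\kappa^2\tau^6D^{-2}\log^{8N}n=O(n^{3.32}/D^2)=O(\sqrt n/D).$$

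*Terms with $j>J$.* Here $2(|A|+|B|)\ge J-1$. Since $\|\nabla F\|_F\le1$, the damping in (7) bounds their contribution by $e^{-\varepsilon(J-1)}$. This is smaller than every power of $1/n$.

*Terms with $j=2$.* The parity condition forces $A=\{\omega\}$ and $B=\emptyset$. Let $g(z)$ be the mean of $f_\omega$ when the entry at $\omega$ is set to $z$. Permuting indices within the modes shows that $g$ does not depend on $\omega$. As $|g''|\le27\tau^2\mu^3$,
$$f_\omega^{\{\omega\},\emptyset}=g'(0)\mathcal Z_\omega+O(\tau^2\mu^3\mathcal Z_\omega^2).$$
The errors have total second moment $O(D\tau^4\mu^6\kappa^2)=O(\sqrt n/D)$. This proves (6) with $\alpha=(1-\varepsilon)g'(0)$.

*Value of $\alpha$.* By rotation invariance, a maximizer of $\|\mathcal G\|_2$ can be chosen with each factor uniform on the sphere. Its rounded factors lie in $V$, except with probability $O(ne^{-(\log^2n)/2})$. Hence $\mathbb EM(\mathcal G)\ge w_n-O(1)$. Since $\mu\le1/\ell$ for large $n$, Lemma 1 applies to all positions and gives $\mathbb EM(\mathcal Z)\ge(1-C\varepsilon)w_n$. Using $\mathbb E(\mathcal Z\mid\mathcal Z')=(1-\varepsilon)\mathcal Z'$ and (4), we get
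$$\mathbb E\langle\mathcal Z,\mathcal M\rangle=(1-\varepsilon)\,\mathbb E\langle\mathcal Z',\nabla F(\mathcal Z')\rangle\ge(1-C\varepsilon)w_n .$$
By (6) and the Cauchy–Schwarz inequality, the left side equals $\alpha D+O(n^{1/4})$. ■

*Proof of Theorem 1:* Consider entries of the first kind. By (1),
$$\alpha\|\mathcal Z\|_*\le1+\sqrt{D/n}\,\|\mathcal M-\alpha\mathcal Z\|_F .$$
The last term has mean $O(n^{-1/4})$ by (6), so $\|\mathcal Z\|_*\le(1+C\varepsilon)D/w_n$ w.h.p. Proposition 1 gives the upper bound on $\|\mathcal Z\|_2$, and Chebyshev's inequality gives the estimate of $\|\mathcal Z\|_F^2$. Both lower bounds now follow from the first inequality in (1).

For the second kind, replace $\xi$ by zero whenever $|\xi|>\log n$. W.h.p. no entry changes, and the variance changes by $O(1/n)$. After rescaling, the entries are of the first kind for large $n$. ■

*Remark 1:* Averaging $T$ independent outputs of Subroutine 1 and dividing by $\alpha$ gives a tensor of CP-rank at most $T$ and nuclear norm at most $1/\alpha$. By (6), its mean squared distance from $\mathcal Z$ is $O(n^{N-1}/T+n^{-1/2})\,D$. On noise, rank-one updating with this subroutine is thus asymptotically optimal in nuclear norm without ever updating the gradient. We have no polynomial-time implementation of Step 2).

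## IV. Noisy Tensor Completion

The model solved in [1] is
$$\min_{\mathcal X}\ f(\mathcal X):=\tfrac12\|\mathcal X_\Omega-\mathcal B_\Omega\|_F^2\quad\text{s.t. }\|\mathcal X\|_*\le\beta.\tag{10}$$
We make the following assumptions. The data are $\mathcal B=\mathcal S+\mathcal N$, where $\mathcal S$ is deterministic and $\mathcal N$ has i.i.d. entries from a fixed symmetric sub-Gaussian law of variance one. Each position belongs to $\Omega$ independently with probability $p\ge n^{-1/4}$, independently of $\mathcal N$. Put
$$m=pD,\qquad \beta_*=\sqrt p\,D/w_n .$$
We assume that $\|\mathcal S\|_*\le\delta\beta_*$, where $\varepsilon\le\delta$ and $\delta\to0$. For example, a sum of $r$ rank-one terms, each of Frobenius norm $O(\sqrt{D/r})$, qualifies whenever $rn=o(m)$.

**Theorem 2:** Under these assumptions, the following hold w.h.p.

(a) The minimum of $\|\mathcal X\|_*$ subject to $\mathcal X_\Omega=\mathcal B_\Omega$ is $(1+O(\delta))\beta_*$.

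(b) For every $\beta=b\beta_*$ with $\|\mathcal S\|_*\le\beta\le\beta_*$, the value of (10) is $f_*=\frac m2\big((1-b)^2+O(\delta)\big)$. Every feasible $\mathcal X$ satisfies
$$\|(\mathcal X-\mathcal S-b\mathcal N)_\Omega\|_F^2\le2(f(\mathcal X)-f_*)+O(\delta m).$$

(c) Let $p=1$ and fix $t>0$. The proximity operator of $tw_n\|\cdot\|_*$ maps $\mathcal B$ to within Frobenius distance $O(\sqrt{\delta D})$ of $\mathcal S+\max\{1-t,0\}\,\mathcal N$.

*Proof:* By Theorem 1, the quantities $\|\mathcal N_\Omega\|_*$, $\|\mathcal N_\Omega\|_2$ and $\|\mathcal N_\Omega\|_F^2$ equal $\beta_*$, $m/\beta_*$ and $m$, up to factors $1+O(\varepsilon)$.

(a) The tensor $\mathcal S+\mathcal N_\Omega$ is feasible, which gives the upper bound. The lower bound holds because every feasible $\mathcal X$ satisfies
$$\|\mathcal N_\Omega\|_F^2=\langle\mathcal X-\mathcal S,\mathcal N_\Omega\rangle\le(\|\mathcal X\|_*+\delta\beta_*)\|\mathcal N_\Omega\|_2 .$$

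(b) For a suitable $C$, the tensor $\mathcal X_0=\mathcal S+\max\{b-C\delta,0\}\,\mathcal N_\Omega$ is feasible, and $2f(\mathcal X_0)=((1-b)^2+O(\delta))m$. For a feasible $\mathcal X$, put $\mathcal R=(\mathcal X-\mathcal S-b\mathcal N)_\Omega$. Duality gives $\langle\mathcal R,\mathcal N_\Omega\rangle\le C\delta m$. Expanding the square, we obtain
$$2f(\mathcal X)=\|\mathcal R-(1-b)\mathcal N_\Omega\|_F^2\ge\|\mathcal R\|_F^2+2f(\mathcal X_0)-O(\delta m).\tag{11}$$
Both claims follow.

(c) Take $\mathcal W=(1-C\varepsilon)\min\{t,1\}\,\mathcal N$, so that $\|\mathcal W\|_2\le tw_n$. Up to a constant independent of $\mathcal X$, the proximal objective $f(\mathcal X)+tw_n\|\mathcal X\|_*$ equals
$$\tfrac12\|\mathcal B-\mathcal W-\mathcal X\|_F^2+\big(tw_n\|\mathcal X\|_*-\langle\mathcal W,\mathcal X\rangle\big).$$
Both terms are nonnegative, and their sum is $O(\delta D)$ at $\mathcal S+\max\{1-t,0\}\,\mathcal N$. This tensor and the minimizer are therefore both within $O(\sqrt{\delta D})$ of $\mathcal B-\mathcal W$. ■

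The solution of (10) thus reproduces a fraction $b$ of the noise on the observed entries. With a small additional penalty, this does not spoil the missing entries.

**Theorem 3:** Assume in addition that the entries of $\mathcal S$ are bounded by a constant. Let $\eta>0$ satisfy $\eta\to0$ and $\delta/\eta\to0$. Let $\mathcal X^\beta$ minimize $f(\mathcal X)+\eta p\|\mathcal X_{\Omega^c}\|_F^2$ subject to $\|\mathcal X\|_*\le\beta$. Then
$$\sup_{\|\mathcal S\|_*\le\beta\le\beta_*}D^{-1}\|(\mathcal X^\beta-\mathcal S)_{\Omega^c}\|_F^2\to0\quad\text{in probability.}$$

*Proof:* All estimates below hold w.h.p., uniformly in $\beta$. Put $\Delta=\mathcal X^\beta-\mathcal S$, so that $\Delta_\Omega=b\mathcal N_\Omega+\mathcal R$. Compare $\mathcal X^\beta$ with $\mathcal X_0$, which agrees with $\mathcal S$ outside $\Omega$. By (11),
$$\tfrac12\|\mathcal R\|_F^2+\eta p\|\mathcal X^\beta_{\Omega^c}\|_F^2\le\eta p\|\mathcal S_{\Omega^c}\|_F^2+O(\delta m).$$
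Consequently,
$$\|\mathcal R\|_F^2=o(m),\qquad \|\Delta_{\Omega^c}\|_F^2\le-2\langle\Delta,\mathcal S_{\Omega^c}\rangle+o(D).\tag{12}$$
Since $\|\mathcal S_\Omega\|_F^2=O(m)$ and $\langle\mathcal N_\Omega,\mathcal S\rangle=o(m)$, the first estimate gives
$$\langle\Delta,\mathcal S_\Omega\rangle=o(m),\qquad \langle\Delta,\mathcal N_\Omega\rangle=(b+o(1))m .$$

Let $\mathcal H=(1-p)\mathcal S_\Omega-p\,\mathcal S_{\Omega^c}$ and fix $t\in(0,1)$. The entries of $\mathcal N_\Omega+t\mathcal H$ are independent and centered, with variances at most $p(1+Ct^2)$. Truncating the noise as before and applying Proposition 1, we find $\|\mathcal N_\Omega+t\mathcal H\|_2\le(1+Ct^2+o(1))\,m/\beta_*$. As $\|\Delta\|_*\le(b+\delta)\beta_*$, duality gives
$$(b+o(1))m+t\langle\Delta,\mathcal H\rangle\le(b+Ct^2+o(1))m .$$
Hence $-p\langle\Delta,\mathcal S_{\Omega^c}\rangle=\langle\Delta,\mathcal H\rangle+o(m)\le(Ct+o(1))m$. Insert this in (12) and let $t\to0$. ■

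*Remark 2:* Theorem 3 agrees with the insensitivity to $\beta$ reported in [1]. It concerns the penalized minimizer. We have not proved the same statement for $\eta=0$, or for the iterates computed in [1].

## V. The Separability Threshold

A state on $\mathbb C^d\otimes\mathbb C^d$ is a positive semidefinite matrix of trace one. It is separable if it is a convex combination of matrices $\mathbf a\mathbf a^*\otimes\mathbf b\mathbf b^*$ with unit vectors $\mathbf a,\mathbf b$, and entangled otherwise. The random induced state with parameter $s$ is $XX^*/\operatorname{tr}(XX^*)$, where $X$ is a $d^2\times s$ standard complex Gaussian matrix.

Let $K$ be the set of separable states translated by $-I/d^2$. Let $\|\cdot\|_K$ be its gauge on the traceless Hermitian matrices, and let $G_0$ be standard Gaussian in that space. The gauge is convex and positively homogeneous, but not symmetric. We use two known facts.

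- Put $s_0(d)=d^{-4}(\mathbb E\|G_0\|_K)^2$. For fixed $\gamma>0$ and $d\to\infty$, the random state is w.h.p. entangled if $s\le(1-\gamma)s_0(d)$, and w.h.p. separable if $s\ge(1+\gamma)s_0(d)$ [7], [8, Ch. 10].
- Every traceless Hermitian $A$ satisfies [17]
$$\|A\|_K\le d^2\|A\|_F.\tag{13}$$

**Theorem 4:** As $d\to\infty$, $\ s_0(d)=(1+o(1))\,d^3/(4E_4^2)$.

Let $\mathfrak h$ be the space of traceless Hermitian $d\times d$ matrices, and let $\mathbb H=\mathfrak h\otimes\mathfrak h$. In this section $D=\dim\mathbb H=(d^2-1)^2$, and $G$ is standard Gaussian in $\mathbb H$. Put
$$P_{\mathbf a}=\mathbf a\mathbf a^*-I/d,\qquad \mathcal Y=P_{\mathbf a}\otimes P_{\mathbf b},\qquad \widetilde w_d=\mathbb E\max_{\mathbf a,\mathbf b}\langle G,\mathcal Y\rangle .$$
Note that $\langle G,\mathcal Y\rangle=\langle G,\mathbf a\mathbf a^*\otimes\mathbf b\mathbf b^*\rangle$.

### A. The Linear Subproblem

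We need Talagrand's positivity principle in the dimension-free form of [18, Theorem 1]. Let $\gamma>0$, and let $\phi$ map a finite set into a Euclidean unit sphere. There is a random function $g$ on the set with the following two properties. First, given some auxiliary variables, it is a centered Gaussian process whose variance is bounded in terms of $\gamma$ alone. Second, for every probability measure $\nu$, two independent samples from the measure proportional to $e^gd\nu$ satisfy $\langle\phi(x),\phi(x')\rangle\ge-\gamma$ with probability at least $1-\gamma$, averaged over $g$.

**Proposition 3:** $\widetilde w_d=(2E_4+o(1))\sqrt d$.

*Proof:* Completing $G$ to a standard Gaussian in the space of all Hermitian matrices adds a matrix of expected operator norm $O(1)$. We may therefore work with the completed matrix. After a change of phases, we can write $\mathbf a=(\mathbf x_1+i\mathbf x_2)/\sqrt2$ and $\mathbf b=(\mathbf x_3+i\mathbf x_4)/\sqrt2$ with real unit vectors $\mathbf x_j$. For two such points put $r_j=\langle\mathbf x_j,\mathbf x_j'\rangle$, $z_1=\mathbf a^*\mathbf a'$ and $z_2=\mathbf b^*\mathbf b'$. Consider the unit-variance Gaussian processes with covariances
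$$r_1r_2r_3r_4,\qquad |z_1z_2|^2,\qquad \Big(\frac{r_1+r_2+r_3+r_4}4\Big)^4.\tag{14}$$
Each is a restriction of a four-linear form, so a net argument bounds its expected Lipschitz constant by $O(\sqrt d)$.

The second process is ours. The first has expected maximum $(2E_4+o(1))\sqrt d$ by (2). So does the third. Indeed, it is the process defining $E_4$ in dimension $4d$, restricted to vectors with four blocks of equal norm. The unrestricted maximizer is uniform on the sphere, and thus lies w.h.p. within $o(1)$ of such a vector.

It remains to compare the processes. We have $\operatorname{Re}z_1=(r_1+r_2)/2$ and $\operatorname{Re}z_2=(r_3+r_4)/2$. If all $r_j$ and $z_j$ are nonnegative reals, the covariances in (14) are therefore in increasing order, by the arithmetic-geometric mean inequality. A complex number all of whose powers have nonnegative real part is a nonnegative real. By compactness, the ordering holds up to an error $c_k$, with $c_k\to0$ as $k\to\infty$, whenever
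$$r_j\ge-k^{-2}\quad\text{and}\quad\operatorname{Re}z_j^q\ge-k^{-2}\qquad\text{for all }j\text{ and all }q\le k.\tag{15}$$

Take two consecutive processes $X^0,X^1$ in (14), with covariances $\xi_0,\xi_1$. Restrict them to a product of $\zeta$-nets with at most $(3/\zeta)^{4d}$ points. Let $g$ be the sum of independent perturbations given by the positivity principle with $\gamma=k^{-2}$, one for each of the maps $\mathbf x_j$, $\mathbf a^{\otimes q}$ and $\mathbf b^{\otimes q}$, $q\le k$. With $\tau=\Lambda\sqrt d$, set
$$\varphi(t)=\tau^{-1}\,\mathbb E\log\sum_x\exp\big(\tau\sqrt{1-t}\,X^0(x)+\tau\sqrt t\,X^1(x)+g(x)\big).$$
Apply the principle to each perturbation, conditionally on everything else. Two Gibbs samples then satisfy (15) with probability $1-O(1/k)$. Gaussian integration by parts gives
$$\varphi'(t)=\frac\tau2\,\mathbb E[\xi_0-\xi_1]\le\tau\,(c_k+C/k).$$
By Jensen's inequality, $g$ changes $\varphi$ by $O_k(1)/\tau$. The net and the soft maximum cost $O(\zeta+\Lambda^{-1}\log(3/\zeta))\sqrt d$. Let $d\to\infty$, $k\to\infty$, $\Lambda\to\infty$ and $\zeta\to0$, in this order. We obtain $\mathbb E\max X^1\le\mathbb E\max X^0+o(\sqrt d)$, and the proposition follows. ■

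### B. Averaging Product States

*Proof of Theorem 4:* The component of $G_0$ orthogonal to $\mathbb H$ has dimension $2(d^2-1)$. By (13), $\mathbb E\|G_0\|_K=\mathbb E\|G\|_K+O(d^3)$. In view of Proposition 3, it suffices to show that
$$\mathbb E\|G\|_K=(1+o(1))\,D/\widetilde w_d ,$$
a quantity of order $d^{7/2}$. Since $\|G\|_F^2\le\|G\|_K\max\langle G,\mathcal Y\rangle$, the Cauchy–Schwarz inequality gives $(\mathbb E\|G\|_F)^2\le\widetilde w_d\,\mathbb E\|G\|_K$. This is the lower bound.

For the upper bound, let $\nu$ be the uniform probability measure on pairs $(\mathbf a,\mathbf b)$, and take
$$\tau=\sqrt d\log^2d,\qquad \rho=1-1/\log d .$$
We write $\widetilde O$ to hide powers of $\log d$. Let $\mathcal M$, $M_1$ and $M_2$ be the Gibbs averages $[\mathcal Y]$, $[P_{\mathbf a}]$ and $[P_{\mathbf b}]$, evaluated at $\rho G+\sqrt{1-\rho^2}\,G'$ and averaged over an independent copy $G'$ of $G$. This operation multiplies the Hermite component of degree $k$ by $\rho^k$. Mixtures of product states are separable, so
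$$\mathcal M+M_1\otimes I/d+I/d\otimes M_2\in K.\tag{16}$$

*Sizes of the components.* The degree-$k$ component $[\Phi]^{(k)}$ of a Gibbs average has second moment $\|\mathbb E\nabla^k[\Phi]\|_F^2/k!$. By unitary invariance, each sample in (3) has law $\nu$ after averaging over $G$. Let primes denote an independent copy of the entire collection of samples. Hölder's inequality gives
$$\|\mathbb E\,\Phi_0\otimes\mathcal Y_1\otimes\cdots\otimes\mathcal Y_k\|_F^2=\mathbb E\,\langle\Phi_0,\Phi_0'\rangle\prod_{i=1}^k\langle\mathcal Y_i,\mathcal Y_i'\rangle\le\|\langle\Phi,\Phi'\rangle\|_{L^{k+1}}\|\langle\mathcal Y,\mathcal Y'\rangle\|_{L^{k+1}}^k .$$
Since $\mathbb E|\mathbf a^*\mathbf a'|^{2q}\le q!/d^q$, the $L^q$ norms of $\langle P_{\mathbf a},P_{\mathbf a'}\rangle$ and $\langle\mathcal Y,\mathcal Y'\rangle$ are at most $2q/d$ and $(2q/d)^2$. By (3), there is a fixed power $L$ of $\log d$ such that, for $k\le\log^3d$,
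$$\mathbb E\|[\mathcal Y]^{(k)}\|_F^2\le d^{-1}(L/d)^{k+1},\qquad \mathbb E\|[P_{\mathbf a}]^{(k)}\|_F^2\le(L/d)^{k+1}.\tag{17}$$
The same bound holds for $[P_{\mathbf b}]$. After smoothing, all higher degrees together contribute at most $\rho^{2\log^3d}\le e^{-2\log^2d}$.

*Degrees zero and one.* The group $U(d)\times U(d)$ acts irreducibly on $\mathbb H$, and all three Gibbs averages are equivariant. Their components of degree zero therefore vanish. The linear component of $[P_{\mathbf a}]$ is invariant under the second unitary group, whose average annihilates $\mathbb H$. It vanishes too, as does that of $[P_{\mathbf b}]$.

By (17), $\mathbb E\|M_i\|_F=\widetilde O(d^{-3/2})$. For $A\in\mathfrak h$ we have $\|A\otimes I/d\|_K\le d\|A\|_F$, because $I/d+A/(d\|A\|_F)$ is a state. Hence (16) gives
$$\mathbb E\|\mathcal M\|_K\le1+o(1).$$

By Schur's lemma, the symmetric operator $\mathbb E\nabla^2F$ is a scalar $\alpha$. Thus $[\mathcal Y]^{(1)}=\alpha G$, and convexity gives $\alpha D=\mathbb E\langle G,\nabla F(G)\rangle\ge\mathbb EF(G)$. The pairs within distance $d^{-3}$ of a maximizer have measure at least $e^{-Cd\log d}$, and $\mathbb E\|G\|_F\le d^2$. Therefore $\mathbb EF(G)\ge\widetilde w_d-o(\sqrt d)$, and
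$$\alpha\ge(1-o(1))\,\widetilde w_d/D\ge c\,d^{-7/2}.$$

*Degrees two and higher.* Write $\mathcal M=\rho\alpha G+\rho^2Q+R$, where $Q=[\mathcal Y]^{(2)}$. By (13) and (17),
$$\mathbb E\|-R\|_K\le d^2\cdot\widetilde O(d^{-5/2})=o(1).$$
For $Q$, the bound (13) is too weak. In an orthonormal basis of $\mathbb H$, the Jacobian of $Q$ is $\sum_iG_iT_i$, where the $T_i$ are the matrix slices of the symmetric tensor $\mathcal T=\mathbb E\nabla^3F$. By (17), $\|\mathcal T\|_F^2=\widetilde O(d^{-4})$. By Schur's lemma, $\sum_iT_i^2=(\|\mathcal T\|_F^2/D)\,I$. The Gaussian matrix series inequality [19] now gives
$$\mathbb E\Big\|\sum_iG_iT_i\Big\|_2\le\sqrt{2\log(2D)}\,\Big\|\sum_iT_i^2\Big\|_2^{1/2}=\widetilde O(d^{-4})=o(\alpha).$$

The Maurey–Pisier inequality [12] states that $\mathbb E\Psi(h(G)-\mathbb Eh)\le\mathbb E\Psi(\frac\pi2\nabla h(G)G')$ for convex $\Psi$ and smooth $h$. Jensen's inequality gives $\mathbb E\|AG'\|_K\le\|A\|_2\,\mathbb E\|G\|_K$ for every fixed operator $A$ on $\mathbb H$. Taking $h=-Q$ and $\Psi=\|\cdot\|_K$, we obtain $\mathbb E\|-Q\|_K=o(\alpha)\,\mathbb E\|G\|_K$.

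Subadditivity of the gauge finally yields
$$\rho\alpha\,\mathbb E\|G\|_K\le1+o(1)+o(\alpha)\,\mathbb E\|G\|_K .$$
Hence $\mathbb E\|G\|_K\le(1+o(1))/\alpha\le(1+o(1))D/\widetilde w_d$. ■

## VI. Conclusion

We showed that, for the random cubical tensors of Theorem 1, the duality inequality between the nuclear and spectral norms becomes an equality as the dimension grows. The proof averages approximate solutions of the rank-one subproblem of the conditional gradient method. Under the noise model of Section IV, this describes the fitted entries of nuclear norm completion and the proximity operator. Applied to product states, it gives the separability threshold with its exact constant. Unequal dimensions, sampling rates below $n^{-1/4}$, and the efficient computation of near-optimal decompositions are not covered here.

## References

[1] Y. Yang, Y. Feng, and J. A. K. Suykens, "A rank-one tensor updating algorithm for tensor completion," *IEEE Signal Process. Lett.*, vol. 22, no. 10, 2015.

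[2] M. Yuan and C.-H. Zhang, "On tensor completion via nuclear norm minimization," *Found. Comput. Math.*, vol. 16, 2016.

[3] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, no. 6, 2013.

[4] S. Friedland and L.-H. Lim, "Nuclear norm of higher-order tensors," *Math. Comp.*, vol. 87, 2018.

[5] S. Dartois and B. McKenna, "Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement," arXiv:2404.03627, 2024.

[6] E. Bates and Y. Sohn, "Balanced multi-species spin glasses," arXiv:2507.06522, 2025.

[7] G. Aubrun, S. J. Szarek, and D. Ye, "Entanglement thresholds for random induced states," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[8] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach*. Amer. Math. Soc., 2017.

[9] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[10] S. Chatterjee, "Spin glass phase at zero temperature in the Edwards–Anderson model," arXiv:2301.04112, 2023.

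[11] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[12] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[13] P. Carmona and Y. Hu, "Universality in Sherrington–Kirkpatrick's spin glass model," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

[14] M. Sawhney and M. Sellke, "Free energy universality of spherical spin glasses," arXiv:2408.13701, 2024.

[15] A. Auffinger, G. Ben Arous, and J. Černý, "Random matrices and complexity of spin glasses," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[17] L. Gurvits and H. Barnum, "Largest separable balls around the maximally mixed bipartite quantum state," *Phys. Rev. A*, vol. 66, 062311, 2002.

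[18] D. Panchenko, "A note on Talagrand's positivity principle," *Electron. Commun. Probab.*, vol. 12, 2007.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.
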